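# Efficiency Limits for Expected Shortfall (and Value-at-Risk) Models with Many Tail Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patton, Ziegel and Chen fit dynamic models for Value-at-Risk (VaR) and Expected Shortfall (ES) at one tail level, and suggest using several. We determine how close this extension can come to maximum likelihood. We study one-factor scale models whose iid innovations have a positive density, finite variance and finite Fisher information. We allow every piecewise smooth consistent loss whose differences are homogeneous of degree zero.

We construct one sequence of strictly consistent losses whose efficiency tends to one, as the number of levels $K$ grows, at all such log-concave densities. Losses that are piecewise linear in the return cannot approach full efficiency at any other density. General losses can approach it at any one Student $t$ density, but never at two. On suitable finite sets of unimodal densities, every loss has arbitrarily small worst-case efficiency. For normal innovations the best efficiency with $K$ levels is $1-(2.108\ldots+o(1))K^{-2}$.

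**Keywords:** Elicitability, adaptive estimation, log-concavity, GARCH, efficiency gap.

**J.E.L. codes:** C14, C22, C58.

## 1 Introduction

A common way to fit a dynamic model for VaR and ES is to minimize a loss that is consistent for the pair. Patton, Ziegel and Chen (2019, henceforth PZC) developed this method with the loss

$$
L_{FZ0}(y,v,e;\alpha)=-\frac{(v-y)_+}{\alpha e}+\frac ve+\log(-e)-1, \tag{1}
$$

which belongs to the class of Fissler and Ziegel (2016). Its differences do not depend on the units of measurement, and the estimator needs no model for the density of returns. The price is precision. In a GARCH model with normal innovations and $\alpha=0.05$, the efficiency relative to maximum likelihood is about 0.35. PZC suggest modeling several levels at once, in one or both tails. We ask how much precision this can recover.

We work in their one-factor scale model, with iid innovations that have a positive density, finite variance and finite Fisher information. We allow any finite set of levels, and any piecewise smooth consistent loss with unit-free differences. The loss need not be a sum over levels. We obtain three results in this setting.

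First, one sequence of losses approaches full efficiency at every log-concave density (Theorem 1). It weights the quantile losses by functions of the ES forecasts, and uses no preliminary density estimate. Neither weighted sums of FZ0 losses nor losses for VaR alone have this property. Among losses that are piecewise linear in the return, as (1) is, log-concavity is also necessary.

Second, there is no such adaptation to heavy tails. Once logarithmic terms are admitted, full efficiency can be approached at any single Student $t$ density. No sequence of losses approaches it at two different degrees of freedom (Theorem 2). On other finite sets of densities, the unavoidable loss of efficiency is nearly total (Theorem 3).

Third, we find the exact asymptotic cost of using only $K$ levels under normality (Theorem 4). It is of order $K^{-2}$, although the underlying moment conditions lose only $O(K^{-4}\log^2K)$ of the information.

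The closest earlier work is Dimitriadis, Fissler and Ziegel (2020). They compare loss minimization with moment estimation for one VaR–ES pair or two quantiles, and their efficient losses are tailored to the true distribution. Cai, Tan and He (2026) use estimated weights at one level. Pooling many quantiles is studied by Zou and Yuan (2008) and Zhao and Xiao (2014), where full efficiency requires weights that depend on the density. Drost and Klaassen (1997) obtain adaptive GARCH estimators by estimating the score.

Our construction is related to log-concave maximum likelihood (Dümbgen, Samworth and Schuhmacher, 2011), which Chen (2015) proves consistent in GARCH models. Feng, Kao, Xu and Samworth (2024) use the density-quantile function to find the best convex loss in linear regression, where log-concavity also marks full efficiency. In our problem the loss must be fixed in advance and must remain consistent for finitely many VaR and ES values when the shape assumption fails.

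Section 2 describes the losses, Section 3 derives their efficiency, and Section 4 states the main results. Section 5 concludes. All proofs are in Appendix A.

## 2 Loss functions for ES and VaR at several levels

### 2.1 Consistent scoring rules

Fix levels $0=\alpha_0<\alpha_1<\dots<\alpha_K<\alpha_{K+1}=1$. For a distribution with quantile function $Q$ and mean $\mu$, put

$$
v_j=Q(\alpha_j),\qquad e_j=\frac1{\alpha_j}\int_0^{\alpha_j}Q .
$$

Including $e_{K+1}=\mu$ lets us cover ES in both tails. With $v_0=-\infty$ and $v_{K+1}=\infty$, *cell* $i$ is the interval from $v_{i-1}$ to $v_i$. Its probability and conditional mean are

$$
p_i=\alpha_i-\alpha_{i-1},\qquad m_i=\frac1{p_i}\int_{\alpha_{i-1}}^{\alpha_i}Q .
$$

The vectors $m$ and $e$ determine each other linearly, so we write a forecast as $a=(v,m)$.

Like PZC, we let the loss exploit the signs of the risk measures. Let $\alpha_*$ be the probability of a negative return. Forecasts range over the open convex cone $\mathcal A$ on which

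$$
m_1<v_1<m_2<\dots<v_K<m_{K+1}
$$

and $v_j$ has the sign of $\alpha_j-\alpha_*$. If $\alpha_j=\alpha_*$, we require $m_j<0<m_{j+1}$ instead. Losses defined on larger domains are covered by restriction.

**Assumption 1.**

(A) $L(y,a)$ is continuous on $\mathbb R\times\mathcal A$. It is $C^3$, up to the boundary, on each region $v_{i-1}\le y\le v_i$.

(B) If $Y$ has a continuous, compactly supported density with quantiles and cell means $a\in\mathcal A$, then $a$ minimizes $\mathbb E L(Y,\cdot)$.

(C) For $\lambda>0$, the difference $L(\lambda y,\lambda a)-L(y,a)$ does not depend on $a$.

Let $\mathcal L_K$ contain all such losses with at most $K$ levels, placed anywhere, and let $\mathcal L=\bigcup_K\mathcal L_K$. We call $L$ *piecewise linear* if it is affine in $y$ on each cell. One example is a *weighted FZ0 sum*: a positive combination of the losses (1) at levels $\alpha_j\le\alpha_*$ and their right-tail mirror images at levels $\alpha_j\ge\alpha_*$.

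The class also contains the logarithmic quantile loss of Nolde and Ziegel (2017),

$$
L_{\log}(y,v;\alpha)=\mathbf 1\{y\le v\}\log(y/v)+\alpha\log(-v),\qquad v<0. \tag{2}
$$

So even at one level, $L_{FZ0}+cL_{\log}$ is consistent and has unit-free differences for every $c\ge0$. The uniqueness of FZ0 in PZC's Proposition 1 relies on their function $G_1$ being finite on the whole line, which excludes (2). Our lower bounds must allow for these further losses.

Define the *scale score* of a loss by $\psi(y;a)=-a'\nabla_aL(y,a)$. For (1) it is $\mathbf 1\{y\le v\}y/(\alpha e)-1$, and for (2) it is $\mathbf 1\{y\le v\}-\alpha$.

**Proposition 1.** *Under Assumption 1 there are constants $A_i$ and functions $W_i(m)$ such that*

$$
\psi(y;a)=A_i+W_i(m)\,y\quad\text{on cell } i. \tag{3}
$$

*They have the following properties.*

*(i) $\sum_ip_iW_i(m)m_i=-\sum_ip_iA_i\ge0$.*

*(ii) $v_j\{\psi(v_j+;a)-\psi(v_j-;a)\}\ge0$ for all $j$.*

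*(iii) If $\alpha_j>\alpha_*$, then $\sum_{i\ge j}p_iW_i(m)\ge0$, and $A_{j+1}\ge A_j$ when $j\le K$. The mirror statements hold in the left tail.*

*(iv) If $L$ is piecewise linear, then all $A_i$ are equal and $W_1\le\dots\le W_{K+1}$. If $L$ depends on VaR alone, then $W=0$.*

The form (3) comes from Osband's principle, as in Fissler and Ziegel (2016). Our lower bounds rest on (ii) and (iii), and on the fact that the $A_i$ cannot respond to the distribution.

### 2.2 A loss whose weights depend on the forecast

Put $n=K+1$ and $\alpha_j=j/n$. Let $\rho_j(z)=z(\alpha_j-\mathbf 1\{z\le0\})$ be the tick loss. The minimum of $\mathbb E\rho_j(Y-v)$ over $v$ is $R_j=\alpha_j(\mu-e_j)$. For $w\in(0,\infty)^K$ define

$$
G_j(u)=\min(u,\alpha_j)-u\alpha_j,\qquad J_w=\sum_jw_jG_j,\qquad 
\Lambda(w)=\int_0^1\log J_w(u)\,du+n^{-3}\sum_j\log w_j .
$$

Given a forecast with all $R_j>0$ and $e_1<0$, let $w$ minimize $w'R-\Lambda(w)$, and set

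$$
L_K^*(y,a)=\sum_{j=1}^Kw_j\rho_j(y-v_j)-\Lambda(w)+n^{-3}L_{FZ0}(y,v_1,e_1;\alpha_1). \tag{4}
$$

The function $w'R-\Lambda(w)$ has positive definite Hessian, and it diverges at infinity and at the boundary. So $w$ is unique and smooth in $R$, and $R=\nabla\Lambda(w)$. Also $w(\lambda R)=w(R)/\lambda$, which gives Assumption 1(C). The loss is piecewise linear and does not involve $\alpha_*$.

It is strictly consistent for continuous distributions with finite mean, unique quantiles and $e_1<0$. To see this, note that for any $w$ the expected sum of tick losses is uniquely minimized at the true $v$, where it equals $w'R$ with $R$ true. Minimizing over $w$ then identifies $R$. The last term identifies $e_1$, and hence $\mu$ and every $e_j$.

Eliciting a minimum jointly with its minimizer is a known device (Frongillo and Kash, 2021). For $K=1$, the first two terms of (4) give the asymmetric Laplace loss of Taylor (2019), up to constants. The new ingredient is $\Lambda$, which links the levels. The function $J_w$ is the density-quantile function of a log-concave, piecewise exponential law, and $-\int\log J_w$ is the entropy of that law.

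## 3 Estimation of one-factor models

Let $Y_t=\sigma_t(\theta^0)\eta_t$. The conditional risk measures are $\sigma_t(\theta^0)a^0$, where $a^0$ collects those of $\eta_t$. As in PZC's GARCH model, we estimate $(\theta,a)$ by minimizing $\sum_{t\le T}L(Y_t,\sigma_t(\theta)a)$. Coordinates of $a$ that do not enter $L$ are dropped.

**Assumption 2.** The density $f$ of $\eta_t$ is positive and locally absolutely continuous on $\mathbb R$, with finite variance. The function $s(x)=-1-xf'(x)/f(x)$ satisfies $I=\mathbb Es(\eta_t)^2<\infty$.

**Assumption 3.** The sequence $(\sigma_t(\cdot),\eta_t)$ is stationary and ergodic. The function $\sigma_t(\cdot)$ is $\mathcal F_{t-1}$-measurable, and $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. On a ball around $\theta^0$, $\log\sigma_t$ is $C^1$ and

$$
Z_t=\sup_\theta\Big(1+\frac{\sigma_t(\theta^0)}{\sigma_t(\theta)}\Big)\cdot\sup_\theta\big(1+\|\nabla\log\sigma_t(\theta)\|\big)
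$$

is square integrable. The matrix $\Sigma=\operatorname{Var}\nabla\log\sigma_t(\theta^0)$ is nonsingular.

These are standard properties of the stationary GARCH(1,1) model with positive coefficients and a normalized intercept; see Francq and Zakoïan (2004). Write $F$ for the distribution function of $\eta_t$, take $\alpha_*=F(0)$, and put $\psi=\psi(\cdot;a^0)$. Define

$$
\operatorname{eff}(L,f)=\frac{(\mathbb E[\psi(\eta)s(\eta)])^2}{\mathbb E[\psi(\eta)^2]\,I}\in[0,1], \tag{5}
$$

with value zero if $\psi=0$. Rescaling $f$ does not change it.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $a\mapsto\mathbb E[L(\eta,a)-L(\eta,a^0)]$ have positive definite Hessian at $a^0$. Then a minimizer over a sufficiently small fixed neighborhood of $(\theta^0,a^0)$ satisfies*

$$
\sqrt T(\hat\theta_T-\theta^0)\overset d\to N\Big(0,\ \frac{\Sigma^{-1}}{I\operatorname{eff}(L,f)}\Big).
$$

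*The Hessian condition holds for $L_K^*$ whenever $\alpha_1\le\alpha_*$.*

When $f$ is known up to scale, the Cramér–Rao bound for $\theta$ is $\Sigma^{-1}/I$. Hence (5) is the efficiency relative to maximum likelihood. A factor of the same form appears in non-Gaussian quasi-likelihood (Berkes and Horváth, 2004). Throughout, $K$ is fixed as $T\to\infty$, and limits in $K$ refer to (5).

## 4 Attainable efficiency

### 4.1 Log-concave innovations

**Theorem 1 (Adaptation).** *Under Assumption 2 the following are equivalent.*

*(a) The supremum of $\operatorname{eff}(L,f)$ over piecewise linear $L\in\mathcal L$ is one.*

*(b) The density $f$ is log-concave.*

*(c) $\operatorname{eff}(L_K^*,f)\to1$ as $K\to\infty$.*

So $L_K^*$ approaches full efficiency wherever piecewise linear losses can, even if they are chosen with knowledge of $f$. Symmetry is not required. The theorem also shows that pooling FZ0 losses cannot close the gap for the skew $t$ innovations in PZC's simulations.

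The two obvious competitors do not adapt.

**Proposition 3.** *No sequence of weighted FZ0 sums, and no sequence of losses in $\mathcal L$ that depend on VaR alone, has efficiency tending to one at both the normal and the Laplace density.*

### 4.2 Heavy-tailed innovations

Logarithmic terms remove the log-concavity barrier for a known density, but not for an unknown one. Let $t_\nu$ be the Student density with $\nu$ degrees of freedom.

**Theorem 2 (Two Student densities).** *For each $\nu\in(2,\infty)$, $\sup_{L\in\mathcal L}\operatorname{eff}(L,t_\nu)=1$. For any distinct $\nu_1,\nu_2\in(2,\infty)$,*

$$
\sup_{L\in\mathcal L}\ \min\{\operatorname{eff}(L,t_{\nu_1}),\operatorname{eff}(L,t_{\nu_2})\}<1 .
$$

The proof shows that $\nu$ can be read off from the constants $A_i$ of an efficient sequence of losses. We do not evaluate the gap, and it may be small. For other densities it is nearly total.

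**Theorem 3 (Worst case).** *For every $\varepsilon>0$ there are finitely many symmetric unimodal densities $f_1,\dots,f_N$, satisfying Assumption 2 and having tail index five, such that*

$$
\min_k\sup_{L\in\mathcal L}\operatorname{eff}(L,f_k)=1
\qquad\text{and}\qquad
\sup_{L\in\mathcal L}\min_k\operatorname{eff}(L,f_k)<\varepsilon .
$$

### 4.3 The cost of finitely many levels

**Theorem 4 (Normal innovations).** *Let $\phi$ be the standard normal density. Then*

$$
\lim_{K\to\infty}K^2\Big(1-\sup_{L\in\mathcal L_K}\operatorname{eff}(L,\phi)\Big)=c_*:=\frac32\sqrt{\frac3\pi}\;\Gamma(5/6)^3=2.108\ldots
$$

*Weighted FZ0 sums attain this limit. For losses that depend on VaR alone, the limit is $4c_*$.*

The constant for VaR alone agrees with the classical optimal-spacing formula for quantiles (Eubank, 1981). Under normality, adding ES is therefore asymptotically worth a doubling of the number of levels.

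The moment conditions contain more than this. The identification functions of $(v,m)$ span all mean-zero functions that are affine on each cell. Space the $v_j$ equally on $[-M,M]$, with $M^2=10\log K$. The squared distance from $s(x)=x^2-1$ to that span is then

$$
O\big((M/K)^4+M^3e^{-M^2/2}\big)=O(K^{-4}\log^2K).
$$

Thus the $K^{-2}$ bound comes from requiring a loss in $\mathcal L_K$.

## 5 Conclusion

In one-factor scale models, using many levels can remove the efficiency cost of PZC's method for all regular log-concave innovations at once. No sequence of piecewise smooth consistent losses with unit-free differences can do the same for the Student family, or even for two of its members.

Theorems 2 and 3 concern losses fixed in advance, and do not restrict two-step procedures that select a loss from the data. Theorem 4 applies even when the density is known. We have not treated losses that violate Assumption 1(C), or a number of levels that grows with the sample.

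## Appendix A: Proofs

**Proof of Proposition 1.**

*Step 1: the form of the score.* By Assumption 1(B), $\mathbb E\nabla_aL(Y,a)=0$ for every density allowed there. Choose one that is positive on a given compact subinterval of a cell. Add a small multiple of $\zeta''$, where $\zeta$ is smooth and supported in that subinterval. This preserves $a$, so $\partial_y^2\nabla_aL=0$ inside each cell.

For fixed $y$, the forecasts that put $y$ in cell $i$ form a convex set. Hence, on cell $i$,

$$
L(y,a)=b_i(y)+W_i(a)y+C_i(a),
$$

where $b_i$ is defined on the interval $\mathcal Y_i$ swept out by that cell as $a$ varies.

Differentiating Assumption 1(C) at $\lambda=1$ shows that $k(y)=y\partial_yL-\psi$ is free of $a$. It is continuous, because any $y$ is interior to a cell for some $a$. The function

$$
\psi-W_i(a)y=yb_i'(y)-k(y)
$$

is free of $a$ and locally affine, so it is affine on $\mathcal Y_i$. Moving a linear term from $b_i$ to $W_i$ makes it a constant $A_i$. Assumption 1(C) also gives $\psi(\lambda y;\lambda a)=\psi(y;a)$, so $W_i$ is homogeneous of degree $-1$.

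*Step 2: a concave potential.* Put $H=\sum_ip_i(W_im_i+C_i)$. The first-order condition reads $\sum_ip_i(m_i\nabla W_i+\nabla C_i)=0$. Therefore $\nabla_vH=0$ and $\partial H/\partial m_i=p_iW_i$. So $H$ and $W$ depend on $m$ only, which proves (3).

Compare a true forecast $(v,m)$ with a nearby forecast $(v,\tilde m)$. Consistency gives

$$
H(\tilde m)+\nabla H(\tilde m)'(m-\tilde m)\ge H(m).
$$

Thus $H$ is locally concave. It is therefore concave on the convex cone $\mathcal M$ obtained by projecting $\mathcal A$ onto $m$.

Since $\mathbb E\psi=0$, we have $m'\nabla H(m)=\kappa$, where $\kappa=-\sum_ip_iA_i$. Hence $H(\lambda m)=H(m)+\kappa\log\lambda$. Divide the inequality $H(\lambda\tilde m)\le H(m)+\nabla H(m)'(\lambda\tilde m-m)$ by $\lambda$, and let $\lambda\to\infty$. This gives

$$
\nabla H(m)'\tilde m\ge0\qquad(m\in\mathcal M,\ \tilde m\in\overline{\mathcal M}). \tag{6}
$$

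Taking $\tilde m=m$ proves (i). If $\alpha_j>\alpha_*$, the vector $\iota_j=(\mathbf 1\{i\ge j\})_i$ lies in $\overline{\mathcal M}$. So $B_j:=\sum_{i\ge j}p_iW_i\ge0$, which is the first part of (iii).

*Step 3: jumps.* Let $\delta_j$ be the jump of $\partial_yL$ at $y=v_j$. Continuity of $L$ shows that $\partial_{v_j}L$ jumps there by $-\delta_j$. For a density $f$ as in Assumption 1(B), the second derivative of expected loss in $v_j$ is therefore

$$
f(v_j)\delta_j+\mathbb E\,\partial_{v_j}^2L\ge0 .
$$

We can make $f(v_j)$ arbitrarily large while keeping $a$ fixed and the support in a fixed compact set. So $\delta_j\ge0$. The jump of $\psi$ is $v_j\delta_j$, which proves (ii).

*Step 4: monotonicity of the constants.* Suppose $\alpha_j>\alpha_*$ and $j\le K$. Set $\iota_{K+2}=0$ and $B_{K+2}=0$. Move along $m(t)=m+t(\iota_{j+1}+\iota_{j+2})$, keeping $v_j$ fixed and shifting the higher quantiles to stay in $\mathcal A$. By (6),

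$$
\kappa=\nabla H(m(t))'m(t)\ge t(B_{j+1}+B_{j+2}).
$$

As $t\to\infty$, both $B_{j+1}$ and $B_{j+2}$ tend to zero. Hence $W_{j+1}\to0$ and $W_j=(B_j-B_{j+1})/p_j\ge-o(1)$. By (ii),

$$
A_{j+1}-A_j\ge v_j(W_j-W_{j+1})\ge-o(1).
$$

This proves (iii). The left tail follows by reflection.

*Step 5: special cases.* If $L$ is piecewise linear, each $b_i'$ is constant and $k(y)=b_i'y-A_i$ on $\mathcal Y_i$. Adjacent intervals $\mathcal Y_i$ overlap, so neither $b_i'$ nor $A_i$ depends on $i$. Then $W_{j+1}-W_j=\delta_j\ge0$. If $L$ is free of $m$, then $W$ is constant and homogeneous of degree $-1$, hence zero. ∎

From now on, given $f$, we regard $A$ and $W$ as step functions of $x$. Under Assumption 2, both $x^2f$ and its derivative $(1-s)xf$ are integrable. So $x^2f(x)\to0$ as $|x|\to\infty$. Since $(xf)'=-sf$, integration by parts and Proposition 1 give

$$
\mathbb E\psi=\mathbb Es=0,\qquad \mathbb E[\psi s]=\int xf\,d\psi\ge\int xWf\,dx\ge0. \tag{7}
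$$

If the efficiency is positive, projecting $s$ on $\psi$ therefore gives a constant $c>0$ with

$$
\mathbb E(\psi/c-s)^2=I\{1-\operatorname{eff}(L,f)\}. \tag{8}
$$

**Proof of Proposition 2.** Put $D_t=\nabla\log\sigma_t(\theta^0)$. Multiplying $\sigma_t(\theta)$ by $\exp\{-(\theta-\theta^0)'\mathbb ED_t\}$ only reparametrizes $a$, so assume $\mathbb ED_t=0$. Let $h=(\theta-\theta^0,a-a^0)$ and $\lambda_t=\sigma_t(\theta)/\sigma_t(\theta^0)$. By Assumption 1(C), the estimator minimizes the sum of

$$
\ell_t(h)=L(\eta_t,\lambda_ta)-L(\eta_t,a^0).
$$

Since $\nabla_aL$ is affine on cells, homogeneity shows that $\ell_t$ is Lipschitz near zero with constant $C(1+|\eta_t|)Z_t\in L^2$. It is almost surely differentiable at zero. Its gradient there is the stationary ergodic martingale difference

$$
\dot\ell_t=\big(-\psi(\eta_t)D_t,\ \nabla_aL(\eta_t,a^0)\big).
$$

The function $\bar L(a)=\mathbb E[L(\eta,a)-L(\eta,a^0)]$ is $C^2$, with zero gradient and Hessian $V$ at $a^0$. We have $\mathbb E_{t-1}\ell_t(h)=\bar L(\lambda_ta)$, and this is bounded in absolute value by $CZ_t^2\|h\|^2$. Use Taylor's theorem when $Z_t\|h\|$ is small, and the Lipschitz bound otherwise. Dominated convergence and the ergodic theorem give

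$$
T^{-1}\sum_t\mathbb E_{t-1}\ell_t(h)=\tfrac12h'\mathbf Dh+r_T(h)\|h\|^2,\qquad 
\mathbf D=\operatorname{diag}\big((a^{0\prime}Va^0)\Sigma,\ V\big),
$$

where $\lim_{\delta\downarrow0}\limsup_T\sup_{\|h\|\le\delta}|r_T(h)|=0$ almost surely.

Let $M_T(h)=\sum_t\{\ell_t(h)-\mathbb E_{t-1}\ell_t(h)\}$. Any square-integrable martingale starting at zero satisfies

$$
\Pr(|M|\ge x,\ [M]+\langle M\rangle\le y)\le2e^{-x^2/(2y)}
$$

(Bercu and Touati, 2008, Theorem 2.1). With probability tending to one, the squared Lipschitz constants and their conditional expectations sum to at most $CT$. On that event $M_T$ has sub-Gaussian increments of scale $\sqrt T\|h-\tilde h\|$.

Chaining bounds the expected supremum of $|M_T|$ over $\|h\|\le\delta$, on that event, by $C\delta\sqrt T$. It also gives tightness of $u\mapsto M_T(u/\sqrt T)$ on compact sets. Peeling over dyadic shells yields $\hat h=O_p(T^{-1/2})$. For fixed $u$, dominated convergence in $L^2$ gives

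$$
M_T(u/\sqrt T)=u'T^{-1/2}\sum_t\dot\ell_t+o_p(1).
$$

Hence $\sqrt T\hat h=-\mathbf D^{-1}T^{-1/2}\sum_t\dot\ell_t+o_p(1)$.

Next, $\partial_\lambda\bar L(\lambda a^0)=-\lambda^{-1}\mathbb E\psi(\eta/\lambda)$. Differentiating again and using (7) gives $a^{0\prime}Va^0=\mathbb E[\psi s]$. The martingale central limit theorem now gives the stated limit.

For $L_K^*$, the first two terms of (4) have expected Hessian with diagonal blocks $\operatorname{diag}(w_jf(v_j))$ and $-\nabla^2\Lambda$ in the coordinates $(v,w)$, and no cross terms. The last term has positive semidefinite Hessian, with positive curvature in the remaining coordinate $e_1$. ∎

**Proof of Theorem 1.** Clearly (c) implies (a).

*(a) implies (b).* By (8) and Proposition 1(iv), after rescaling there are scores $xW_r(x)-\kappa_r$ that converge to $s$ in $L^2(f)$. Here $W_r$ is nondecreasing and $\kappa_r\ge0$. Pass to a subsequence converging almost everywhere. At two points of convergence $0<x_1<x_2$, the inequality $W_r(x_1)\le W_r(x_2)$ bounds $\kappa_r$ from above. Along a further subsequence, $\kappa_r\to\kappa$ and

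$$
W_r(x)\to\frac{\kappa-1}x-\frac{f'(x)}{f(x)}\quad\text{almost everywhere}. \tag{9}
$$

The limit is nondecreasing on $\mathbb R$ outside a null set, so it is essentially bounded near zero. Thus $\log f(x)-(\kappa-1)\log|x|$ is bounded near zero, which forces $\kappa=1$. So $f'/f$ is nonincreasing and $f$ is log-concave.

*(b) implies (c).* Let $J=f\circ Q$, with $J(0)=J(1)=0$. Since $J'=(f'/f)\circ Q$, this function is concave (cf. Bobkov, 1996). Write $\bar J=\max J$ and $\underline u=\min(u,1-u)$. Concavity gives $J(u)\ge\bar J\underline u$.

Since $Q'=1/J$, integration by parts gives $R_j=\int G_j/J$. So the weights $w$ at the true forecast minimize

$$
\int_0^1d(J_w/J)\,du-n^{-3}\sum_j\log w_j,\qquad d(z)=z-1-\log z. \tag{10}
$$

Write $\hat J=J_w$ for the minimizer.

*Step 1: $\hat J\le16J$.* The first-order conditions are

$$
\int G_j/\hat J=\int G_j/J-n^{-3}/w_j .
$$

Set $G_0=G_n=0$. Then $N_j=n(2G_j-G_{j-1}-G_{j+1})$ is the hat function of height one on $[\alpha_{j-1},\alpha_{j+1}]$, and

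$$
\int N_j/\hat J\ge\int N_j/J-2n^{-2}/w_j .
$$

On that interval, every nonnegative concave function $h$ on $[0,1]$ satisfies $h(\alpha_j)N_j\le h\le2h(\alpha_j)$. Apply the lower bound to $\hat J$ and the upper bound to $J$. This gives

$$
\frac2{\hat J(\alpha_j)}\ge\frac1{2J(\alpha_j)}-\frac2{nw_j}.
$$

Call $w_j$ large if $w_j\ge8\bar J/n$. For such $j$ we obtain $\hat J(\alpha_j)\le8J(\alpha_j)$.

The sum of $w_jG_j$ over large weights is thus at most $8J$ at its kinks and at both endpoints. It is linear between these points and $J$ is concave, so it is at most $8J$ everywhere. The other weights sum to at most $8\bar J$, and $G_j\le\underline u$. They therefore contribute at most $8\bar J\underline u\le8J$.

*Step 2: $\hat J'\to J'$ almost everywhere.* The linear interpolant of $J$ on the grid is a nonnegative combination of the $G_j$. Add $n^{-2}$ to each coefficient, and call the result $\tilde w$. Then $J_{\tilde w}/J\to1$ pointwise, and $c\underline u\le J_{\tilde w}/J\le C$ uniformly in $n$. By dominated convergence, and since $\tilde w_j\ge n^{-2}$, the value of (10) at $\tilde w$ is at most $o(1)$.

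Step 1 and $G_j(\alpha_j)\ge1/(2n)$ give $w_j\le32n\bar J$. So the second term of (10) at the minimizer is at least $-o(1)$. It follows that $\int d(\hat J/J)\to0$, and $\hat J\to J$ in measure. For uniformly bounded concave functions this implies locally uniform convergence on $(0,1)$, and convergence of derivatives almost everywhere.

*Step 3: convergence of the score.* From (4),

$$
\psi(Q(u))=-Q(u)\hat J'(u)-1-n^{-2}+n^{-2}\mathbf 1\{u\le\alpha_1\}Q(u)/e_1 ,
$$

while $s\circ Q=-QJ'-1$. The last term tends to zero in $L^2$, since $Q\in L^2$ and $e_1\to-\infty$. Concavity and Step 1 give

$$
|Q\hat J'|\le|Q|\hat J/\underline u\le16|QJ|/\underline u .
$$

The function $QJ$ vanishes at both endpoints and has derivative $-s\circ Q\in L^2$. By Hardy's inequality, $QJ/\underline u\in L^2$. Dominated convergence gives $\psi\to s$ in $L^2(f)$, which proves (c). ∎

**Proof of Proposition 3.** For a loss that depends on VaR alone, $\psi\circ Q$ is the same function for both densities, by Proposition 1(iv). The two functions $s\circ Q$ are not proportional, so the claim follows from (8).

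Now take a weighted FZ0 sum with weights $\omega_j$. For $1/2<u\le3/4$,

$$
W(Q(u))=\sum_j\omega_j\Big/\int_{\alpha_j}^1Q ,
$$

where the sum runs over right-tail terms with $\alpha_j<u$. For both densities, the denominators lie between fixed positive constants. The two values of $W(Q(u))/W(Q(3/4))$ therefore agree up to a fixed factor.

Suppose both efficiencies tend to one. By (9) and monotonicity, along a subsequence this ratio tends to $1$ for the Laplace density and to $Q(u)/Q(3/4)$ for the normal density. This is a contradiction for $u$ near $1/2$. ∎

The next two proofs use a common inequality. For symmetric $f$ and $0<u<1/2$, put

$$
q(u)=Q(1-u),\qquad g=q\,f(q),\qquad 
\Psi=\tfrac12\{\psi(q)+\psi(-q)\},\qquad \bar A=\tfrac12\{A(q)+A(-q)\}.
$$

Then $g'=s\circ q$, and $g$ vanishes at both endpoints. The function $\bar A$ depends on the loss but **not on $f$**. Inner products and norms in Lemma 1 and these two proofs are those of $L^2(0,1/2)$.

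**Lemma 1.** *Let $L\in\mathcal L$, and let $f$ be symmetric and satisfy Assumption 2. For every nonnegative, nonincreasing Lipschitz function $\chi$,*

$$
0\le\langle\chi,\Psi-\bar A\rangle\le\langle(\chi g)',\Psi\rangle .
$$

**Proof.** It suffices to treat the right half-line and then average with its mirror image. There the middle term is

$$
\int_0^\infty x\,\chi(1-F(x))\,W(x)f(x)\,dx .
$$

For $x\ge0$ in cell $j$, the integral $\int_x^\infty Wf$ is a convex combination of $B_j$ and $B_{j+1}$, so it is nonnegative. The function $x\chi(1-F(x))$ starts at zero and is nondecreasing. Fubini's theorem gives the lower bound.

By Proposition 1(ii), $W\,dx\le d\psi$ on $(0,\infty)$. Substitute this and integrate by parts. The boundary terms vanish because $x^2f(x)\to0$. This gives the upper bound. ∎

**Proof of Theorem 2.** Positive combinations of (2) and its mirror image produce every centered, even step function that is nondecreasing in $|x|$. Hence $\sup_L\operatorname{eff}(L,f)=1$ whenever $s$ is bounded, even and nondecreasing in $|x|$. Adding small FZ0 terms identifies ES as well, and changes the efficiency arbitrarily little. For $t_\nu$,

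$$
s(x)=\nu-\frac{\nu(\nu+1)}{\nu+x^2},\qquad 0\le xs'(x)\le2\{\nu-s(x)\}.
$$

This proves the first claim.

For $0<h\le1/4$, let $\chi_h(u)=2h^{-1}(1-u/h)_+$, which integrates to one. Put $r_\nu(h)=\langle\chi_h,\nu-s\circ q\rangle$. Since $q(u)\asymp u^{-1/\nu}$ on $(0,1/4]$,

$$
r_\nu(h)\asymp h^{2/\nu}, \tag{11}
$$

with constants depending only on $\nu$.

Suppose $\operatorname{eff}(L_k,t_\nu)\to1$. By (8), there are $c_k>0$ with $\Psi_k/c_k\to s\circ q$ in $L^2$. Integration by parts gives

$$
\langle(\chi_hg)',s\circ q\rangle=\langle\chi_h,\,q\,s'(q)\rangle\le2r_\nu(h).
$$

By Lemma 1, all limit points of $\langle\chi_h,\bar A_k\rangle/c_k$ lie in $[\nu-3r_\nu(h),\ \nu-r_\nu(h)]$.

Now suppose the efficiency tends to one for both $\nu_1$ and $\nu_2$. By (11), we can choose $\lambda\in(0,1)$ with $3r_\nu(\lambda h)\le r_\nu(h)/2$ for all $h\le1/4$ and both values of $\nu$. Put

$$
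X_k(h)=\langle\chi_{\lambda h}-\chi_h,\bar A_k\rangle .
$$

For either $\nu$, with its own constants $c_k$, the limit points of $X_k(h)/c_k$ lie in $[r_\nu(h)/2,\ 3r_\nu(h)]$. So the limit points of $X_k(h)/X_k(1/4)$ are within a factor six of $r_\nu(h)/r_\nu(1/4)$.

The ratio $X_k(h)/X_k(1/4)$ depends only on the loss. By (11), $h^{2/\nu_1}\asymp h^{2/\nu_2}$ as $h\downarrow0$, which forces $\nu_1=\nu_2$. ∎

**Proof of Theorem 3.** Fix $N>2/\varepsilon$. Consider tent functions on $[0,1/2]$ that vanish at the endpoints and have derivatives of norm one. For peaks at $h<h'$, the derivatives have inner product at most $\sqrt{h/h'}$.

Take $N$ tents with widely separated peaks and round their corners. This gives smooth concave functions $\gamma_1,\dots,\gamma_N\ge0$, vanishing at the endpoints, with $\|\gamma_k'\|=1$ and

$$
\sum_k\langle\gamma_k',z\rangle^2\le2\|z\|^2\quad\text{for all }z\in L^2. \tag{12}
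$$

For small $\tau>0$ define

$$
g_k(u)=\min\{5u,\ \tau\gamma_k(u)+\tau^3,\ \tfrac12-u\}.
$$

The outer two pieces are active on intervals of length $O(\tau^3)$. Hence

$$
\|g_k'/\tau-\gamma_k'\|=O(\sqrt\tau),\qquad \sup g_k+\|g_k'\|=O(\tau). \tag{13}
$$

Define a symmetric density $f_k$ through $(\log q_k)'=-1/g_k$ and $f_k(q_k)=g_k/q_k$. It is positive and locally Lipschitz. It is constant near zero and proportional to $|x|^{-6}$ for large $|x|$. Its score satisfies $s\circ q_k=g_k'\in[-1,5]$, so $f_k$ is unimodal and satisfies Assumption 2. Since $g_k$ is concave, $s$ is nondecreasing in $|x|$. The first paragraph of the previous proof gives $\sup_L\operatorname{eff}(L,f_k)=1$.

Take any $L\in\mathcal L$, and let $\Psi_l$ correspond to $f_l$. Each $\gamma_k'$ is a nonnegative nonincreasing Lipschitz function minus a positive constant. Lemma 1 and (13) give

$$
|\langle\gamma_k',\Psi_l-\bar A\rangle|\le C\tau\|\Psi_l\|\quad\text{for all }k,l,
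$$

with $C$ independent of $L$ and $\tau$. Choose $l$ to minimize $|\langle\gamma_l',\bar A\rangle|$. Then, using (12),

$$
|\langle\gamma_l',\Psi_l\rangle|\le\min_k|\langle\gamma_k',\Psi_l\rangle|+2C\tau\|\Psi_l\|\le\big(\sqrt{2/N}+2C\tau\big)\|\Psi_l\| .
$$

The odd part of $\psi$ is orthogonal to $s$ and can only increase the denominator of (5). With (13), we obtain

$$
\operatorname{eff}(L,f_l)^{1/2}\le\sqrt{2/N}+O(\sqrt\tau),
$$

uniformly in $L$. Take $\tau$ small. ∎

**Proof of Theorem 4.** Here $s=x^2-1$ and $I=2$. A gamma integral shows that

$$
c_*=\frac1{24}\Big(\int(x^2\phi)^{1/3}dx\Big)^3 .
$$

*Lower bound.* It suffices to consider losses $L_K\in\mathcal L_K$ whose efficiency tends to one. Rescale them so that $c=1$ in (8). Then $r=s-\psi$ satisfies $\int r^2\phi=2(1-\operatorname{eff})\to0$. Fix $0<\delta<M$.

Let $\zeta$ be a smooth probability density with compact support in $(0,\delta)$. Since $W\,dx\le d\psi$,

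$$
\int\zeta A\ge\int\psi\{\zeta+(x\zeta)'\}\ \longrightarrow\ \int\zeta(s-xs')=-1-\int x^2\zeta .
$$

By Proposition 1(iii), $A$ is nondecreasing on $(0,\infty)$. We may concentrate $\zeta$ as near zero as we wish. With the mirror argument, this gives

$$
A(x)\ge-1-o(1)\quad\text{uniformly on }|x|\ge\delta. \tag{14}
$$

On each cell $r$ is a monic quadratic, so $\int r^2\ge\ell^5/180$ over any subinterval of length $\ell$. Hence the cells have vanishing mesh on compact sets.

Take a cell inside $\{\delta\le|x|\le M\}$, with midpoint $x_i$ and length $\ell_i$. Let $\bar r_i$ be the average of $r$ on it. Since $xr'-r=x^2+1+A$ and $\bar r_i=r(x_i)+\ell_i^2/12$, (14) gives

$$
x_ir'(x_i)-\bar r_i\ge x_i^2-o(1).
$$

Projection on affine functions, followed by the Cauchy–Schwarz inequality, gives

$$
\int_{\text{cell}}r^2\ge\ell_i\Big(\bar r_i^2+\frac{\ell_i^2r'(x_i)^2}{12}\Big)
\ge\frac{\ell_i^3\{x_ir'(x_i)-\bar r_i\}^2}{12x_i^2+\ell_i^2}
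\ge(1-o(1))\frac{\ell_i^3x_i^2}{12}, \tag{15}
$$

uniformly over these cells. There are at most $K$ of them, so Hölder's inequality gives

$$
\sum_i\ell_i^3x_i^2\phi(x_i)\ge K^{-2}\Big(\sum_i\ell_i\{x_i^2\phi(x_i)\}^{1/3}\Big)^3 .
$$

The inner sum is a Riemann sum. Let $K\to\infty$, and then $\delta\downarrow0$ and $M\uparrow\infty$. We obtain $\liminf K^2(1-\operatorname{eff})\ge c_*$.

For VaR alone, $W=0$ and $r'(x_i)=2x_i$. The first inequality in (15) then gives $4c_*$.

*Attainment.* We use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). If a density $p$ on $\mathbb R$ has a finite moment of some order above two, the least mean squared error of rounding to $K$ points is

$$
(1+o(1))\frac1{12K^2}\Big(\int p^{1/3}\Big)^3 .
$$

Apply this to $p=x^2\phi$, add zero to the optimal set of points, and let $W(x)$ be the point nearest to $x$. Then $W$ is nondecreasing, has at most $K$ jumps and vanishes near zero. So $xW(x)$, once centered, is the score of a weighted FZ0 sum. For that loss,

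$$
1-\operatorname{eff}\le\frac12\int x^2\{x-W(x)\}^2\phi\,dx\le(c_*+o(1))K^{-2}.
$$

For VaR alone, round the variable $\eta|\eta|$ in the same way and take absolute values. The result, once centered, is the score of a positive combination of losses (2) and their mirror images. Its mean squared distance from $s$ is at most the rounding error. The density $p$ of $\eta|\eta|$ satisfies $\int p^{1/3}=\int(4x^2\phi)^{1/3}$, which gives the constant $4c_*$. ∎
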